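\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pgeq}{\succsim}
\newcommand{\lex}{\mathrm{lex}}

\title{Stationary Policies Force Lexicographic Discounting:\\A Converse to Blackwell's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite Markov Decision Processes (MDPs) have stationary optimal policies under discounting, under long-run averaging, and under the criteria of Blackwell and Veinott. Jonsson asked which preferences over reward streams guarantee optimal policies, and gave sufficient conditions. We characterize all preorders for which every finite MDP has a stationary optimal policy, assuming neither completeness, continuity, monotonicity nor additivity. Each such preorder is governed by a finite or infinite lexicographic sequence of discount factors, acting through a lower bidiagonal matrix. In the undiscounted case, we show that solvability singles out the average overtaking criterion on stationary streams. Under Jonsson's basic axioms and continuity, we also give a necessary and sufficient condition for the existence of optimal policies, stationary or not. Finally, we answer two further questions that he left open.
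\end{abstract}

\section{Introduction}\label{sec:intro}

A policy in an MDP produces a stream of expected rewards, and an optimality criterion is a way of ranking such streams. Some criteria fit dynamic programming well. For discounted reward, average reward, and the sensitive criteria of \citet{blackwell} and \citet{veinott}, every finite MDP has a stationary policy that is optimal from all states. Other criteria, no less natural, lose this property. The overtaking criterion is one example, and a sum of two discounted values is another.

Rather than test criteria one at a time, \citet{jonsson} asked under which assumptions on preferences optimal policies exist (his question Q3). He also asked whether the Blackwell--Veinott criteria are the only selective undiscounted criteria that admit them (Q1). He describes his answer to Q3 as partial: it consists of sets of sufficient axioms.

We approach the question through an idea of \citet{shakerinava}. They observe that when continuity is dropped, a memoryless preference has a lexicographically ordered vector utility, and the discount factor becomes a lower triangular matrix. They then show that stationary optimal policies survive if the diagonal entries are below one. We run this reasoning backwards. \emph{The existence of stationary optimal policies by itself produces a lexicographic utility with a triangular discount}, even if the preference satisfies none of the usual axioms. The dimension may be infinite and the diagonal may reach $0$ or $1$, and we determine exactly which cases occur.

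\subsection{Outline and Summary of Results}

After the related work (Section~\ref{sec:related}) and the background (Section~\ref{sec:background}), we introduce lexicographic discounting (Section~\ref{sec:codes}). Theorem~\ref{thm:additive} characterizes the additive preferences that admit stationary optimal policies (Section~\ref{sec:additive}). Theorem~\ref{thm:general}, our main result, removes additivity (Section~\ref{sec:general}). Theorem~\ref{thm:undiscounted} answers Q1 and Q3 in Jonsson's undiscounted setting, and Proposition~\ref{prop:questions} settles two questions from his appendices (Section~\ref{sec:undiscounted}). Sections~\ref{sec:limitations} and~\ref{sec:conclusion} discuss limitations and conclude. All proofs are in Appendix~\ref{apx:proofs}.

\section{Related Works}\label{sec:related}

\paragraph{Optimality Criteria.}
The classical existence theorems are due to \citet{blackwell} and \citet{veinott}; see \citet{puterman}. \citet{feinberg} show that sums of discounted values need not admit stationary optimal policies, and their analysis optimizes several discount factors lexicographically. \citet{hordijk} treat Blackwell optimality by ordering rational functions of the discount factor. Our policy improvement step uses that device with a larger family of orders.

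\paragraph{Axioms for Reward Streams.}
The axiomatic study of discounting goes back to \citet{koopmans}. In the undiscounted case, \citet{jv} use a compensation principle, and \citet{jonsson} derives average overtaking either from that principle or from a list of axioms that includes continuity. \citet{neyman} proves that stationary optimal policies exist for patient additive real-valued evaluations that respect the time value of money. \citet{flesch} construct a finitely additive evaluation with no optimal policy at all. These results give sufficient conditions or counterexamples for existence, whereas our conditions are also necessary. A recent preprint of \citet{xu} concerns the related question of which evaluations support dynamic programming. We do not use it and have not compared the two works in detail.

\paragraph{Lexicographic Utility and Converse Theorems.}
Lexicographic expected utility is due to \citet{hausner}, and its sequential form with triangular discounts to \citet{shakerinava}. The closest converse theorem that we know is that of \citet{kozachinskiy}: a \emph{continuous} real payoff whose expectation always admits stationary optimal policies is multi-discounted. His payoffs are defined on realized label sequences, while our preferences are defined on expected rewards and need not have any numerical representation.

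\section{Background}\label{sec:background}

\subsection{Streams and Policies}

A \emph{stream} is a bounded real sequence, written as a power series $u=\sum_{t\ge0}u_tz^t$. The space of streams is $\U$. Multiplication by $z$ is a one-period delay, and $u(\beta)$ is the $\beta$-discounted value. Polynomials are the finitely supported streams, and a real number $r$ stands for $(r,0,0,\dots)$. The inequality $u\ge0$ is meant entrywise. We write
\[
\one=\frac1{1-z}=(1,1,1,\dots),\qquad \Phi_k=1+z+\dots+z^{k-1}.
\]

A finite MDP has finitely many states and actions, real rewards $r(s,a)$, and transition probabilities $p(s'\mid s,a)$. We let the available actions depend on the state, which is harmless because actions can be duplicated. A \emph{policy} $\pi$ may use the history and private randomization. Its stream of expected rewards from state $s$ is $u(s,\pi)$. A \emph{stationary policy} is a map from states to actions.

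A \emph{stationary stream} is one generated by a stationary policy, that is, by a finite Markov chain with rewards. A random initial state can be simulated by one extra state. Hence the stationary streams form a vector space. It contains $\one$ and all polynomials, and it is closed under delay and under deleting the first entry.

\begin{definition}
A \emph{preference} is a reflexive and transitive relation $\pgeq$ on $\U$, with strict part $\succ$ and indifference $\sim$. A policy $\pi^\star$ is \emph{optimal} if $u(s,\pi^\star)\pgeq u(s,\pi)$ for all states $s$ and policies $\pi$. The preference is \emph{solvable} if every finite MDP has a stationary optimal policy.
\end{definition}

Call a polynomial $D$ \emph{standard} if $D=(1-z^k)E$, where $k\ge1$ and $E$ is a finite product of polynomials $1-h$ with $h\ge0$, $h(0)=0$ and $h(1)<1$. Then $1/E$ is nonnegative and summable, and $1/D$ is a nonnegative stream with first entry $1$. Also, $0<D(x)\le k(1-x)$ for $x\in[0,1)$.

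\begin{lemma}\label{lem:denominator}
Any finitely many stationary streams can be written as polynomials divided by a common standard denominator.
\end{lemma}
See Appendix~\ref{apx:basic} for the proof.

\subsection{Axioms}

We recall the axioms of \citet{jonsson} that we need, together with his labels. None is assumed unless we say so.

\begin{axiom}[Monotonicity, A1]
If $u-v\ge0$ and $u\ne v$, then $u\succ v$.
\end{axiom}
\begin{axiom}[Anonymity, A2]
If $u$ arises from $v$ by swapping two entries, then $u\sim v$.
\end{axiom}
\begin{axiom}[Consistency, A3]
If $\sum_{t\le T}u_tz^t\succ\sum_{t\le T}v_tz^t$ for all large $T$, then $u\pgeq v$.
\end{axiom}
\begin{axiom}[Memorylessness, A4]
For all $r\in\R$, $\ r+zu\pgeq r+zv\iff u\pgeq v$.
\end{axiom}
\begin{axiom}[Additivity, A5]
If $u\pgeq v$, then $u+w\pgeq v+w$ for all $w\in\U$.
\end{axiom}
\begin{axiom}[Continuity, A7]
Each set $\{v:u\pgeq v\}$ is closed in the metric $\min\{1,\sum_t|v_t-v'_t|\}$.
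\end{axiom}

An additive preference is determined by $K=\{y:y\pgeq0\}$. Conversely, every set $K$ that contains $0$ and is closed under addition defines an additive preference. For instance, \emph{average overtaking} is defined by the set of streams whose partial sums have Ces\`aro means with nonnegative lower limit.

\section{Lexicographic Discounting}\label{sec:codes}

The criteria that we need first compare streams at one discount factor, then break ties at a second, and so on.

\begin{definition}\label{def:code}
A \emph{code} $c$ of length $n\in\{0,1,\dots,\infty\}$ consists of factors $\beta_i\in[0,1]$ and signs $\epsilon_i\in\{\pm1\}$ for $0\le i<n$. Put
\[
q_i=\epsilon_i\prod_{j<i}(z-\beta_j).
\]
We require the following \emph{endpoint rule} whenever $i+1<n$:
\begin{align*}
\beta_i=0&\implies \beta_{i+1}=0\ \text{ and }\ q_{i+1}=zq_i,\\
\beta_i=1&\implies \beta_{i+1}=1\ \text{ and }\ q_{i+1}=(1-z)q_i.
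\end{align*}
The \emph{tie polynomial} is $q=\prod_{j<n}(z-\beta_j)$ if $n<\infty$, and $q=0$ if $n=\infty$.
\end{definition}

Modulo $q$, each polynomial $f$ has a unique expansion $\sum_{i<n}U_i(f)q_i$. This is Newton's interpolation formula, up to signs. We regard the vector $U(f)$ as a lexicographic utility. Since $zq_i=\beta_iq_i+\epsilon_i\epsilon_{i+1}q_{i+1}$ for $i+1<n$, it satisfies
\begin{equation}\label{eq:recursion}
U(r+zf)=U(r)+\Gamma U(f),\qquad
\Gamma=\begin{pmatrix}\beta_0&&\\ \epsilon_0\epsilon_1&\beta_1&\\ &\ddots&\ddots\end{pmatrix}.
\end{equation}
This is the recursion of \citet{shakerinava} with a bidiagonal matrix.

We call $f$ \emph{positive} if $U(f)>_\lex0$. Equivalently, $f=q_ig$ for some $i<n$ and some polynomial $g$ with $g(\beta_i)>0$. The index $i$ is the \emph{level} of $f$. We call $f$ a \emph{tie} if it is a multiple of $q$. Let $P_c$ be the convex cone of positive polynomials and ties.

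To pass to infinite streams, think of a polynomial $f$ as a project with finitely many payments. Launching $X_t$ units of it at each time $t$ yields the stream $fX$.

\begin{definition}
A \emph{schedule} is a stream $X$ such that $\Phi_kX\ge0$ for some $k\ge1$. The \emph{criterion of the code} $c$ is the additive preference defined by
\[
K_c=\{f_1X_1+\dots+f_mX_m:\ m\ge0,\ f_j\in P_c,\ X_j\text{ schedules}\}.
\]
\end{definition}

Nonnegative streams are schedules, with $k=1$. Larger windows $k$ are needed to handle periodic chains. Note that $q\U\subseteq K_c$, and that a nonzero schedule is a positive function on $(0,1)$.

\begin{proposition}\label{prop:stationary}
Let $g$ be a polynomial and $D$ a standard polynomial. Then $g/D\in K_c$ if and only if $U(g)\ge_\lex0$. In particular, the criterion of $c$ compares any two stationary streams.
\end{proposition}
See Appendix~\ref{apx:basic} for the proof.

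\begin{example}
For a single factor $\beta<1$ with sign $+1$, we get $K_c=\{y:y(\beta)\ge0\}$, which is ordinary discounting.
\end{example}

\begin{example}\label{ex:blackwell}
By the endpoint rule, there is exactly one code $B_n$ of each length $n\ge1$ with $\beta_0=1$ and $\epsilon_0=1$. It has $q_i=(1-z)^i$. By Proposition~\ref{prop:stationary}, it compares stationary streams lexicographically by their first $n$ Laurent coefficients in $1-z$, starting at order $-1$. Thus, on stationary streams, $B_1$ is average reward, $B_n$ is Veinott's $(n-2)$-discount criterion, and $B_\infty$ is Blackwell's criterion.
\end{example}

\section{Solvable Additive Preferences}\label{sec:additive}

For additive preferences, solvability comes down to one axiom. It says that whether a project is desirable does not depend on how it is scheduled.

\begin{axiom}[Definiteness]
For every polynomial $f$, either $fX\pgeq0$ for all schedules $X$, or $0\pgeq fX$ for all schedules $X$.
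\end{axiom}

\begin{theorem}[Additive Solvability Theorem]\label{thm:additive}
For a preference satisfying Additivity, the following are equivalent.
\begin{enumerate}
\item[(a)] It is solvable.
\item[(b)] It satisfies Definiteness.
\item[(c)] There is a code $c$ such that $y\pgeq0$ for all $y\in K_c$.
\end{enumerate}
In that case, $c$ can be chosen so that $P_c=\{f\in\R[z]:fX\pgeq0\text{ for all schedules }X\}$.
\end{theorem}
See Appendix~\ref{apx:additive} for the proof.

An ordered vector space of infinite dimension need not have a most important coordinate, so the step from (b) to (c) does not follow from Hausner's theorem alone. Geometric schedules supply what is missing. They force a first coordinate to exist, and they confine each diagonal entry of $\Gamma$ to $[0,1]$.

\begin{example}
Let $L$ be a Banach limit. Ranking streams lexicographically by $(u(1/2),L(u))$ is solvable, with factors $(1/2,1)$ and both signs $+1$. The reverse priority $(L(u),u(1/2))$ is not solvable: for $f=z-3/4$, it has $f\one\succ0\succ f$. This is the phenomenon that the endpoint rule records.
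\end{example}

\section{Solvable Preferences Without Axioms}\label{sec:general}

We now drop Additivity. A stationary policy must make the same decision at a state however that state was reached, and whatever happens on the other branches of a lottery. This restores additivity for delayed rewards. The one new freedom is a tie-breaking rule for the first decision.

\begin{theorem}[General Solvability Theorem]\label{thm:general}
A preference is solvable if and only if there is a code $c$, with tie polynomial $q$, such that every stationary stream $v$ satisfies the following.
\begin{enumerate}
\item[(G1)] $v\pgeq v-zy$ for all $y\in K_c$.
\item[(G2)] $v\pgeq v-f$ for all positive polynomials $f$.
\item[(G3)] For every $a\ge0$, some $w\in\{v,v+aq\}$ satisfies $w\pgeq v+tq$ for all $t\in[0,a]$.
\end{enumerate}
\end{theorem}
See Appendix~\ref{apx:general} for the proof. Condition (G3) is vacuous for infinite codes.

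\begin{example}
Rank streams lexicographically by $(u(1/2),|u_0|)$. This preference is monotone but not additive. It satisfies (G1)--(G3) for the code with the single factor $1/2$ and sign $+1$, so it is solvable.
\end{example}

\section{The Undiscounted Case}\label{sec:undiscounted}

Under Monotonicity and Anonymity, the relevant code is $B_2$, and it can be expressed by two simple axioms.

\begin{axiom}[Time Value]
If the partial sums of $y$ are bounded and nonnegative, then $y\pgeq0$.
\end{axiom}
\begin{axiom}[Free Delay]
If the partial sums of $y$ are bounded, then $y\sim zy$.
\end{axiom}

The first is a restricted form of the principle used by \citet{neyman}. The second is a special case of the compensation principle of \citet{jv}.

\begin{theorem}[Undiscounted Solvability Theorem]\label{thm:undiscounted}
Let a preference satisfy Monotonicity, Anonymity and Additivity.
\begin{enumerate}
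\item[(i)] It is solvable if and only if it satisfies Time Value and Free Delay. In that case, it coincides with average overtaking on stationary streams.
\item[(ii)] Suppose that it also satisfies Consistency, Memorylessness and Continuity. Then every finite MDP has an optimal policy, stationary or not, if and only if Free Delay holds. This remains true if only deterministic Markov policies are admitted, as in \citet{jonsson}.
\end{enumerate}
\end{theorem}
See Appendix~\ref{apx:undiscounted} for the proof.

Part (i) answers Q1 without assuming Consistency, Memorylessness, Continuity or the compensation principle. Part (ii) answers Q3 for preferences that satisfy A1--A5 and A7.

Theorem~1 of \citet{jonsson} states that, under A1--A5, a policy that is optimal among stationary policies is average overtaking optimal among stationary policies. He leaves open whether this holds in finite MDPs without the restriction to stationary policies (his Appendix~A). He also leaves open whether A3 is needed (his Appendix~B). Short examples settle both points.

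\begin{proposition}\label{prop:questions}
The statement just quoted becomes false if the restriction to stationary policies is removed. It also becomes false if A3 is dropped.
\end{proposition}
See Appendix~\ref{apx:questions} for the proof.

\section{Limitations and Future Work}\label{sec:limitations}

Theorem~\ref{thm:general} concerns stationary optimal policies. For optimal policies of arbitrary form, our characterization needs the axioms of Theorem~\ref{thm:undiscounted}(ii). We do not classify all preferences that admit time-dependent optimal policies, a class that includes the finite-horizon criteria. The necessity proofs of Theorems~\ref{thm:additive}, \ref{thm:general} and~\ref{thm:undiscounted}(i) use randomized competing policies. Finally, as in Jonsson's framework, preferences see only expected rewards. An extension to risk-sensitive preferences would require other arguments.

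\section{Conclusion}\label{sec:conclusion}

We characterized the preferences over reward streams under which every finite MDP has a stationary optimal policy. Each is governed by a lexicographic utility with the triangular recursion~\eqref{eq:recursion}. Interior discount factors can be combined freely, while a factor of $0$ or $1$ determines all later ones. The Blackwell--Veinott hierarchy is exactly what results when the first factor is $1$ and the first sign is positive.

\appendix
\section{Proofs}\label{apx:proofs}

We use two elementary facts throughout.
\begin{enumerate}
\item[(F1)] A real rational function is a stream if and only if it has no poles in the open unit disc and at most simple poles on the unit circle. This follows from partial fractions.
\item[(F2)] If $u\in\U$ and $0\le\beta<1$, then $(u-u(\beta))/(z-\beta)\in\U$. Indeed, its entry at time $t$ is $\sum_{j>t}u_j\beta^{j-t-1}$.
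\end{enumerate}

\subsection{Proofs of Lemma~\ref{lem:denominator} and Proposition~\ref{prop:stationary}}\label{apx:basic}

\begin{proof}[Proof of Lemma~\ref{lem:denominator}]
A stationary stream is an entry of $(I-zQ)^{-1}r$ for a stochastic matrix $Q$. Its poles on the unit circle are simple and are roots of unity, so some $1-z^k$ clears them. It remains to find, for each complex $\zeta$ with $|\zeta|>1$, a polynomial $h\ge0$ with $h(0)=0$, $h(1)<1$ and $h(\zeta)=1$. We can then take one factor $1-h$ for each remaining pole, counted with multiplicity.

If $\zeta^j$ is a positive real for some $j\ge1$, take $h=z^j/\zeta^j$. Otherwise the arguments of the powers of $\zeta$ are dense. Choose powers $\zeta^j,\zeta^l$ of modulus greater than $2$, with arguments in $(0,\pi/3)$ and $(-\pi/3,0)$ respectively. Then $1=a\zeta^j+b\zeta^l$ with $a,b>0$. Both powers have real part greater than $1$, so $a+b<1$. Take $h=az^j+bz^l$.
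\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stationary}]
($\Leftarrow$) The stream $1/D$ is a schedule.

($\Rightarrow$) Suppose that $g/D\in K_c$ and $-g$ is positive. Collecting the ties gives an identity
\[
0=f_1X_1+\dots+f_mX_m+qZ,
\]
where the $f_j$ are positive, the $X_j$ are nonzero schedules, $f_1=-g$, $X_1=1/D$, and $Z\in\U$. Let $i$ be the least level of the $f_j$, and divide the identity by $q_i$.

If $0<\beta_i<1$, evaluate at $\beta_i$. The terms of level $i$ are positive and all other terms vanish, a contradiction.

If $\beta_i\in\{0,1\}$, let $x\in(0,1)$ tend to $\beta_i$. By the endpoint rule, every term $f_jX_j/q_i$ is eventually positive at $x$. The ratio of the last term to the first is $(q/f_1)ZD$. It tends to zero, because $q/f_1\to0$ and $ZD$ is bounded on $(0,1)$. This is again a contradiction.

The last assertion follows from Lemma~\ref{lem:denominator}.
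\end{proof}

\subsection{Proof of Theorem~\ref{thm:additive}}\label{apx:additive}

We first prove three lemmas about codes, and then construct the MDPs used for necessity.

\begin{lemma}\label{lem:multiply}
$P_c$ is closed under multiplication by polynomials that take positive values on $(0,1)$.
\end{lemma}
\begin{proof}
Such a polynomial is a product of factors $z$, factors $1-z$, and a polynomial with positive values on $[0,1]$. Ties remain ties. If $f$ is positive of level $i$, a factor with a positive value at $\beta_i$ keeps it so. The remaining cases are the factor $z$ with $\beta_i=0$ and the factor $1-z$ with $\beta_i=1$. By the endpoint rule, the product is then a tie or is positive of level $i+1$.
\end{proof}

\begin{lemma}\label{lem:cancel}
Let $c$ be infinite. Suppose that $y\in\U$ and $(1-z^k)y=\sum_jf_jW_j$, a finite sum with $f_j\in P_c$ and streams $W_j\ge0$. Then $y\in K_c$.
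\end{lemma}
\begin{proof}
Discard the zero terms. If none remain, then $y=0$. By Lemma~\ref{lem:multiply} we may move powers of $z$ from $W_j$ to $f_j$, so that $W_j(x)>0$ on $[0,1)$. Let $i$ be the least level of the $f_j$.

\textbf{1.} Suppose that $\beta=\beta_i<1$. By the endpoint rule, all roots of $q_i$ lie in $[0,1)$. The function
\[
Y=\frac{y}{q_i}=\frac{1}{1-z^k}\sum_j\frac{f_j}{q_i}W_j
\]
is analytic in the unit disc, so it is a stream by repeated use of (F2). Moreover, $\eta=Y(\beta)>0$. Write $Y=\eta+(z-\beta)Z$ with $|Z_t|\le B$. Let $Z^+$ and $Z^-$ be the entrywise positive and negative parts of $Z$. For $\delta>0$,
\[
Y=(z-\beta+\delta)Z^++(\beta-z+\delta)Z^-+\delta\,(B\one-Z^+-Z^-)+\bigl(\eta(1-z)-\delta B\bigr)\one .
\]
Each term is a polynomial times a nonnegative stream. For small $\delta$, all four polynomials have positive values at $\beta$. Multiplying by $q_i$ gives $y\in K_c$.

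\textbf{2.} Suppose that $\beta_i=1$, and let $m$ be the first index with $\beta_m=1$. Then $f_j=q_mg_j$, where
\begin{equation}\label{eq:form}
g_j=(1-z)^{e_j}h_j,\qquad e_j\ge0,\quad h_j(1)>0.
\end{equation}
Conversely, $q_m$ times any polynomial of the form~\eqref{eq:form} is positive. As before, $Y=y/q_m$ is a stream, and $(1-z)\Phi_kY=\sum_jg_jW_j$.

Evaluate at $x$ and let $x\uparrow1$. The left side and the terms with $e_j\ge1$ stay bounded. The other terms are eventually positive, so they stay bounded as well. Hence $W_j$ is summable whenever $e_j=0$. We can therefore divide by $1-z$, replacing $W_j$ by the stream $W_j\one$ if $e_j=0$, and lowering $e_j$ otherwise. After renaming,
\[
\Phi_kY=\sum_jg_jW_j,
\]
with $g_j$ of the form~\eqref{eq:form} and streams $W_j\ge0$.

Take $N>\max_je_j$. Since $\Phi_k$ and $(1-z)^N$ are coprime, we can write $g_j=a_j\Phi_k+(1-z)^Nb_j$ with $\deg b_j<k$. Adding a large constant multiple of $\Phi_k$ to $b_j$, and adjusting $a_j$, makes $b_j\ge0$. Each $a_j$ has the form~\eqref{eq:form}, because $N>e_j$ and $\Phi_k(1)>0$. Now
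\[
Y=\sum_ja_jW_j+(1-z)^NX,\qquad X=\frac1{\Phi_k}\sum_jb_jW_j .
\]
Both $(1-z)^NX$ and $\Phi_kX$ are bounded sequences, so $X$ is bounded by B\'ezout's identity. As $\Phi_kX\ge0$, it is a schedule. Multiplying by $q_m$ gives $y\in K_c$.
\end{proof}

Given a stationary policy $\sigma$, put $V(s)=u(s,\sigma)$ and define the stationary streams
\[
A(s,a)=V(s)-r(s,a)-z\sum_{s'}p(s'\mid s,a)V(s').
\]
Note that $A(s,\sigma(s))=0$. For a policy $\pi$ started at $s$, let $W_{s',a}$ be the stream of probabilities $\Pr(s_t=s',a_t=a)$. Telescoping gives the familiar identity
\begin{equation}\label{eq:regret}
V(s)-u(s,\pi)=\sum_{s',a}A(s',a)\,W_{s',a}.
\end{equation}

\begin{lemma}\label{lem:bellman}
Let $c$ be infinite. Every finite MDP has a stationary policy $\sigma$ with the following properties.
\begin{enumerate}
\item[(1)] There is a standard $D$ such that $DA(s,a)\in P_c$ for all $s$ and $a$.
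\item[(2)] $V(s)-u(s,\pi)\in K_c$ for all $s$ and $\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $P_c\cup-P_c=\R[z]$ and $P_c\cap-P_c=\{0\}$. Write a rational function without poles in $(0,1)$ as $g/h$, with $h(x)>0$ on $(0,1)$, and declare it nonnegative if $g\in P_c$. By Lemma~\ref{lem:multiply}, this is a well-defined total order, compatible with addition. It is preserved under multiplication by rational functions with positive values on $(0,1)$.

Choose $\sigma$ to maximize $\sum_su(s,\sigma)$ in this order. Suppose that some $A(s,a)$ is negative, and let $\sigma'$ differ from $\sigma$ only by playing $a$ at $s$. Summing~\eqref{eq:regret} over initial states gives
\[
\sum_{s'}u(s',\sigma)-\sum_{s'}u(s',\sigma')=A(s,a)\,W,
\]
where $W$ is a nonzero, nonnegative, rational stream. The right side is negative, contrary to the choice of $\sigma$. Together with Lemma~\ref{lem:denominator}, this proves (1).

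For (2), let $y=V(s)-u(s,\pi)$ and $D=(1-z^k)E$. By~\eqref{eq:regret},
\[
(1-z^k)y=\sum_{s',a}\bigl(DA(s',a)\bigr)\,\frac{W_{s',a}}{E}.
\]
Each $W_{s',a}/E$ is a nonnegative stream, so Lemma~\ref{lem:cancel} applies.
\end{proof}

\begin{lemma}\label{lem:gadget}
Let $f$ be a polynomial. Assume one of the following:
\begin{enumerate}
\item[(1)] $v$ is a stationary stream and $\mu=(1,0,0,\dots)$;
\item[(2)] $v$ is a polynomial plus a real multiple of $\one$, and $\mu=(1,\frac12,\frac12,\dots)$.
\end{enumerate}
Then there is a finite MDP in which only one state $s$ offers a choice, between actions $0$ and $1$. From $s$, the two stationary policies yield $v$ and $v-f\mu$ respectively. Moreover, every stream $v-fW$ with $0\le W\le\mu$ is attained by some policy.
\end{lemma}
\begin{proof}
In case (1), each action pays the first entry of its stream and then enters a chain that generates the rest.

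In case (2), we have $\mu=(1-z/2)/(1-z)$. Thus $\rho=v/\mu$ is a polynomial divided by $1-z/2$. Choose $L\ge1$ such that, for $a\in\{0,1\}$, the number $R(a,j)=2^j(\rho_j-af_j)$ is constant in $j\ge L$. Here $f_j$ denotes the $j$th coefficient of $f$.

The states are $s$ and the pairs $(a,j)$ with $1\le j\le L$. Action $a$ at $s$ pays $R(a,0)$, and state $(a,j)$ pays $R(a,j)$. Every step leads to $s$ with probability $1/2$. Otherwise, it leads from $s$ to $(a,1)$, or from $(a,j)$ to $(a,\min\{j+1,L\})$.

Under any policy, the probability of being at $s$ at time $t$ is $\mu_t$. The probability $W_t$ of playing $1$ at $s$ at time $t$ can be chosen freely in $[0,\mu_t]$. Conditioning on the last visit to $s$ shows that the stream is $\rho\mu-fW=v-fW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Let $K=\{y:y\pgeq0\}$.

\medskip\noindent
(a)$\Rightarrow$(b). Let $P^\circ$ be the set of polynomials $f$ such that $fW\in K$ for all streams $W\ge0$. Apply Lemma~\ref{lem:gadget}(2) with $v=0$. If action $0$ is optimal, then $fW\in K$ for all $0\le W\le\mu$. If action $1$ is optimal, then $-fW\in K$ for all such $W$. Every nonnegative stream is a finite sum of such streams. Hence $P^\circ\cup-P^\circ=\R[z]$.

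It remains to show that $fX\in K$ when $f\in P^\circ$ and $X$ is a stream with $\Phi_kX\ge0$. By Additivity we may assume that $|X_t|\le1$.

Consider the deterministic MDP in which the agent writes a sequence $\xi_t\in\{-1,0,1\}$, subject to $(\Phi_k\xi)_t\ge0$, and receives $-(f\xi)_t$. A state records the last $\max\{k,\deg f\}$ symbols, which are initially zero. We keep only states whose last $k$ symbols have nonnegative sum. Repeating $\xi_{t-k}$ is then always allowed.

We realize $X$ by the usual systematic rounding. Let $S_t=X_0+\dots+X_t$, with $S_t=0$ for $t<0$. Draw $\theta$ uniformly from $[0,1)$, and put
\[
\xi_t=\lfloor S_t+\theta\rfloor-\lfloor S_{t-1}+\theta\rfloor .
\]
This sequence is allowed because $S_t\ge S_{t-k}$, and its expectation is $X$. So some policy yields $-fX$.

A stationary optimal policy writes an eventually periodic sequence $\xi^\star$. With $y=f\xi^\star$, optimality gives $fX\pgeq y$. We claim that $y\in K$. First, $\Phi_ky=f\,\Phi_k\xi^\star\in K$. Next, write $y=g/(1-z^m)$ with $g$ a polynomial. If $g\in P^\circ$, then $y\in K$. Otherwise $-g\in P^\circ$, so $-z^jy\in K$ for all $j\ge0$, and
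\[
y=\Phi_ky-\sum_{j=1}^{k-1}z^jy\in K .
\]
Thus $fX\in K$.

\medskip\noindent
(b)$\Rightarrow$(c). Call a convex cone $C\subseteq\R[z]$ \emph{admissible} if
\[
C\cup-C=\R[z],\qquad zC\subseteq C,\qquad (1-az)f\in C\implies f\in C\quad(0\le a<1).
\]
Let $P=\{f:fX\in K\text{ for all schedules }X\}$. If $X$ is a schedule, so are $zX$, $X/(1-az)$, and the nonnegative multiples of $X$. Together with Definiteness, this shows that $P$ is admissible.

Let $C$ be admissible. If $C$ contains both $1$ and $-1$, then $C=\R[z]$. Otherwise it contains exactly one sign $\epsilon$. We claim that there is then a $\beta\in[0,1]$ such that
\begin{equation}\label{eq:top}
\epsilon f(\beta)>0\implies f\in C\ \text{ and }\ -f\notin C .
\end{equation}

Replacing $C$ by $-C$ if necessary, assume that $\epsilon=1$. Write $f\preceq g$ for $g-f\in C$. This total preorder orders the constants in the usual way. For $0\le a<1$ we have $1-az\in C$, since otherwise $-(1-az)\in C$ and hence $-1\in C$. It follows that $0\preceq z^j\preceq2^j$ for all $j$, so each polynomial lies between two constants. Hence there is a unique real number $\varphi(f)$ with
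\[
\varphi(f)-\delta\preceq f\preceq\varphi(f)+\delta\qquad\text{for all }\delta>0 .
\]
The map $\varphi$ is linear and nonnegative on $C$, and $\varphi(f)>0$ implies $f\in C$. Put $\beta=\varphi(z)$. Since $z$ and all $1-az$ lie in $C$, we have $\beta\in[0,1]$. Multiplying the displayed inequalities by $z$ gives $\varphi(zf)=\beta\varphi(f)$. Therefore $\varphi(f)=f(\beta)$, which proves~\eqref{eq:top}.

The cone $\{f:(z-\beta)f\in C\}$ is again admissible. Starting from $P$, repeat this construction, and stop if the cone becomes $\R[z]$. We obtain a finite or infinite sequence $(\beta_i,\epsilon_i)$. A nonzero polynomial has only finitely many linear factors, so~\eqref{eq:top} shows that $P=\{f:U(f)\ge_\lex0\}$.

It remains to verify the endpoint rule. We first show that $(1-z)P\subseteq P$. Let $f\in P$. If $(1-z)f\notin P$, then $-(1-z)f\in P$. For each schedule $X$ and each $N\ge\sup_t|X_t|$, we then have
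\[
(1-z)fX=Nf-(1-z)f\,(N\one-X)\in K .
\]
So $(1-z)f\in P$ after all.

Now let $\beta_i\in\{0,1\}$ and $i+1<n$. Put $\ell=z$ if $\beta_i=0$, and $\ell=1-z$ if $\beta_i=1$. For every real $t$ we have $q_i(1+t\ell)\in P$, and hence $\ell q_i(1+t\ell)\in P$. Since $\ell q_i=\pm q_{i+1}$, taking $t=0$ gives $q_{i+1}=\ell q_i$. It follows that $1+t\ell(\beta_{i+1})\ge0$ for all $t$, so $\beta_{i+1}=\beta_i$.

The sequence is therefore a code $c$, with $P_c=P$ and $K_c\subseteq K$. This also proves the last assertion of the theorem.

\medskip\noindent
(c)$\Rightarrow$(a). Every finite code $c$ extends to an infinite code $c'$. If its last factor is $0$ or $1$, continue by the endpoint rule. Otherwise, append the factor $1$ with either sign and then continue by the endpoint rule. For an infinite code, put $c'=c$. In all cases $P_{c'}\subseteq P_c$, so $K_{c'}\subseteq K_c\subseteq K$. Now apply Lemma~\ref{lem:bellman}(2) to $c'$.
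\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{apx:general}

\begin{proof}
($\Rightarrow$) We build a solvable additive preference from $\pgeq$ and use its code.

\textbf{1. A consistent selection.} Consider the set of all finite MDPs whose states and actions are natural numbers. A \emph{selection} assigns a stationary policy $\sigma_M$ to each such MDP $M$. The selections form a product of finite sets, which is compact.

A \emph{test} consists of a stationary stream $b$ and a finite list of pairs $(M_i,s_i)$, where $s_i$ is a state of $M_i$. Repetitions are allowed. A selection \emph{passes} the test if
\[
b+z\sum_iu(s_i,\sigma_{M_i})\ \pgeq\ b+z\sum_iu(s_i,\pi_i)\qquad\text{for all policies }\pi_i\text{ in }M_i .
\]
This is a closed condition, as it involves finitely many coordinates.

Given finitely many tests, let $N$ exceed the length of each list. Take one copy of each MDP involved, with its rewards multiplied by $N$. For each test, add a state with a single action. This action pays $b_0$ and moves to $s_i$ with probability $1/N$ for each $i$. With the remaining probability, it enters a chain scaled to contribute the rest of $b$. Every stream $b+z\sum_iu(s_i,\pi_i)$ is attainable from this state, using private randomization if a pair is repeated. A stationary optimal policy of the combined MDP thus gives a selection that passes all the given tests. By compactness, some selection passes every test. Fix such a selection.

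\textbf{2. Conditions (G1) and (G3).} Let $K_1$ be the set of finite sums of streams $u(s,\sigma_M)-u(s,\pi)$, over all $M$, $s$ and $\pi$. Taking $b=v-z\sum_iu(s_i,\sigma_{M_i})$ shows that $v\pgeq v-zy$ for all stationary $v$ and all $y\in K_1$.

Let $K_2$ be the set of \emph{stationary} streams $y$ such that $v\pgeq v-zy$ for all stationary $v$. By transitivity, $K_2$ is closed under addition. For the same reason, every $y$ in $K=K_1+K_2$ satisfies $v\pgeq v-zy$ for all stationary $v$: subtract the stationary part first.

The additive preference defined by $K$ is solvable, because each $\sigma_M$ is optimal for it. Theorem~\ref{thm:additive} gives a code $c$ with
\begin{equation}\label{eq:canonical}
P_c=\{f:fX\in K\text{ for all schedules }X\}.
\end{equation}
Then $K_c\subseteq K$, which proves (G1). Condition (G3) follows from Lemma~\ref{lem:gadget}(1) with $f=-aq$.

\textbf{3. Condition (G2).} Suppose that $f$ is positive, $v$ is stationary, and $v\pgeq v-f$ fails.

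If $c$ is finite, we may assume that $v$ is a polynomial plus a multiple of $\one$. To see this, choose $\gamma$ so that $v-\gamma\one$ has no pole at $1$. Let the polynomial $h$ interpolate $v-\gamma\one$ at the roots of $zq$, with multiplicities, and put $v'=\gamma\one+h$. By (F1), $v-v'\in zq\U$. Then (G1) gives $v\sim v'$ and $v-f\sim v'-f$, so we can replace $v$ by $v'$.

Take the MDP of Lemma~\ref{lem:gadget}, using case (1) if $c$ is infinite and case (2) if $c$ is finite. The stream $v-f$ is attainable from $s$, so always playing $0$ is not optimal there. Given a stationary stream $b$, add a state with a single action that moves to $s$ with probability $1/2$ and otherwise enters a new chain. Choose its reward and the chain so that its stream is $b$ when action $1$ is always played at $s$. A stationary optimal policy of this MDP must play $1$. Hence
\[
b\pgeq b+\tfrac12zfW\qquad\text{for all stationary }b\text{ and all }0\le W\le\mu .
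\]

If $c$ is infinite, take $W=1$ to get $-f/2\in K_2$. Lemma~\ref{lem:multiply} gives $(1-z)f\in P_c$. For each schedule $X$ and each large integer $N$,
\[
-(1-z)fX=-Nf+(1-z)f\,(N\one-X)\in K .
\]
By~\eqref{eq:canonical}, both $(1-z)f$ and its negative lie in $P_c$. This is impossible for an infinite code.

If $c$ is finite, take $W=\one/2$ to get $-f\one/4\in K_2$. For each schedule $X$ and each large integer $N$,
\[
-fX=-Nf\one+f\,(N\one-X)\in K .
\]
By~\eqref{eq:canonical}, $-f\in P_c$, although $f$ is positive. This contradiction proves (G2).

\medskip\noindent
($\Leftarrow$) Fix an MDP. Extend $c$ to an infinite code $c'$ as in the previous proof, and take $\sigma$, $V$, $A$ and $D$ from Lemma~\ref{lem:bellman} applied to $c'$. Below, ``positive'' refers to $c$.

Call an action $a$ at $s$ \emph{tied} if $A(s,a)=0$, or if $c$ is finite and $A(s,a)/q$ has no pole at a root of $q$. By (F1), we can then write $A(s,a)=qZ_{s,a}$ with $Z_{s,a}\in\U$, taking $Z_{s,a}=0$ when $A(s,a)=0$. Put $t_{s,a}=Z_{s,a}(0)$. Thus
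\begin{equation}\label{eq:tied}
A(s,a)\in t_{s,a}\,q+zK_c .
\end{equation}
The action $\sigma(s)$ is tied, with $t_{s,\sigma(s)}=0$.

\textbf{1. Untied actions.} We claim that an untied action satisfies
\begin{equation}\label{eq:untied}
A(s,a)\in f+zK_c\qquad\text{for some positive }f .
\end{equation}
Write $A(s,a)=gW$, with $g\in P_{c'}$ and $W=1/D=1+zW'$, where $W'\ge0$. If $g$ is not a multiple of $q$, then it is positive, and $A(s,a)=g+zgW'$.

Otherwise $c$ is finite and $(g/q)W$ has a pole at a root of $q$. That root must be $1$. Hence $g=(1-z)f$ for a polynomial $f$, and the presence of the pole shows that $f$ is not a multiple of $q$. By Lemma~\ref{lem:multiply}, $f$ and $g$ have the same sign for $c'$. So $f\in P_{c'}$, and $f$ is positive. Finally, $A(s,a)=f+g(W-\one)$, and $g(W-\one)\in zq\U$. This proves the claim.

\textbf{2. A bound for all policies.} Let $\pi$ start at $s$ and choose its first action with probabilities $\alpha_a$. Condition on the first step and apply Lemma~\ref{lem:bellman}(2) to the continuations. This gives
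\[
V(s)-u(s,\pi)\in\sum_a\alpha_aA(s,a)+zK_c .
\]
By~\eqref{eq:tied} and~\eqref{eq:untied}, we have $u(s,\pi)=V(s)-tq-f-zy$. Here $y\in K_c$, the polynomial $f$ is positive or zero, and $t=\sum_{a\text{ tied}}\alpha_at_{s,a}$. Conditions (G2) and (G1) give
\[
V(s)-tq\ \pgeq\ V(s)-tq-f\ \pgeq\ u(s,\pi).
\]
Let $I_s$ be the convex hull of the numbers $t_{s,a}$ over the tied actions. Since $0\in I_s$, we have $t\in I_s$. By (G3), there is a tied action $\tau(s)$, corresponding to an endpoint of $I_s$, such that $V(s)-t_{s,\tau(s)}q\pgeq V(s)-t'q$ for all $t'\in I_s$. Therefore
\begin{equation}\label{eq:bound}
V(s)-t_{s,\tau(s)}\,q\ \pgeq\ u(s,\pi)\qquad\text{for all }\pi .
\end{equation}

\textbf{3. The stationary policy $\tau$ is optimal.} If $c$ is infinite, then $u(s,\tau)=V(s)$ by~\eqref{eq:regret}, and~\eqref{eq:bound} finishes the proof. If $c$ is finite, \eqref{eq:regret} gives
\[
V(s)-u(s,\tau)=qZ,\qquad Z=\sum_{s'}Z_{s',\tau(s')}W_{s',\tau(s')} .
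\]
The function $Z$ is rational and analytic in the unit disc, and $Z(0)=t_{s,\tau(s)}$. At points of the unit circle where $q\ne0$, it has at most simple poles, because $qZ$ is a stream. If $q(1)=0$, then no $Z_{s',\tau(s')}$ has a pole at $1$, so $Z$ has at most a simple pole there too. By (F1), $Z\in\U$.

Thus $u(s,\tau)$ differs from $V(s)-t_{s,\tau(s)}q$ by an element of $zq\U$. Condition (G1) gives $u(s,\tau)\pgeq V(s)-t_{s,\tau(s)}q$, and~\eqref{eq:bound} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:undiscounted}}\label{apx:undiscounted}

\begin{proof}
Let $K=\{y:y\pgeq0\}$. By Anonymity and Additivity, every polynomial $f$ satisfies $f\sim f(1)$. By Monotonicity, $K$ contains no negative constant. Time Value says that $(1-z)W\in K$ for all streams $W\ge0$. Free Delay says that $(1-z)^2X\sim0$ for all $X\in\U$.

\medskip\noindent
\textbf{(i)} ($\Rightarrow$) Take a code $c$ with $K_c\subseteq K$. Since $-1\notin K$, we have $n\ge1$ and $\epsilon_0=1$. If $\beta_0<1$, then $1-z-\delta$ is positive for small $\delta>0$. It is also indifferent to $-\delta$, which is impossible. So $\beta_0=1$. By Lemma~\ref{lem:multiply}, both $1-z$ and $(1-z)^2$ lie in $P_c$. The first fact gives Time Value. For $X\in\U$ and large $N$, the second gives
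\[
(1-z)^2X=(1-z)^2(X+N\one)-N(1-z)\in K .
\]
Applying this to $X$ and $-X$ proves Free Delay.

($\Leftarrow$) We show that $K_{B_2}\subseteq K$, so that Theorem~\ref{thm:additive} applies. Let $f\in P_{B_2}$, and let $X$ be a stream with $W=\Phi_kX\ge0$. As $\Phi_k(1)>0$, there is a pair $(a,b)\ge_\lex0$ with
\[
f\equiv\bigl(a+b(1-z)\bigr)\Phi_k\pmod{(1-z)^2}.
\]
Choose an integer $j\ge0$ with $b+aj\ge0$. Since $z^j\equiv1-j(1-z)$, Free Delay gives
\[
fX\sim az^jW+(b+aj)(1-z)W .
\]
The right side lies in $K$, by Monotonicity and Time Value.

For the last assertion, let $y$ be stationary. Expanding at $z=1$ and using (F1), write $y=\gamma\one+\eta+(1-z)^2Z$ with $\gamma,\eta\in\R$ and $Z\in\U$. Then $y\sim\gamma\one+\eta\Phi_N/N$ for every $N\ge1$. For large $N$, Monotonicity shows that $y\pgeq0$ if and only if $(\gamma,\eta)\ge_\lex0$. The mean of the first $T$ partial sums of $y$ is $\gamma(T+1)/2+\eta+o(1)$. Hence average overtaking makes the same comparison.

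\medskip\noindent
\textbf{(ii)} By Continuity, if $y+\delta\in K$ for all real $\delta>0$, then $y\in K$. If $y$ has nonnegative partial sums, every truncation of $y+\delta$ is strictly preferred to $0$. Consistency then gives $y+\delta\in K$. So Time Value holds automatically.

($\Leftarrow$) By (i), Free Delay gives a stationary optimal policy. This policy is also optimal among deterministic Markov policies.

($\Rightarrow$) Fix $\delta>0$. Consider the deterministic MDP in which the agent writes $W_t\in\{0,\delta\}$ and receives $((1-z)^2W)_t$. The state records the last two symbols, and we start from $(0,0)$. An optimal policy, in either class of policies, gives a stream $0\le W^\star\le\delta\one$ such that
\[
(1-z)^2W^\star\pgeq(1-z)^2W\qquad\text{for all }\{0,\delta\}\text{-valued }W .
\]
By Memorylessness we may multiply both sides by $z^j$. Every $\{0,\delta\}$-valued stream differs by a polynomial from one that starts with $j$ zeros, and $(1-z)^2h\sim0$ for every polynomial $h$. Therefore
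\begin{equation}\label{eq:shifted}
z^j(1-z)^2W^\star\pgeq(1-z)^2W\qquad\text{for all }j\ge0\text{ and all }\{0,\delta\}\text{-valued }W .
\end{equation}

Let $X\ge0$ be a stream. Write $X=W^{(0)}+\dots+W^{(N-1)}+R$, where each $W^{(j)}$ is $\{0,\delta\}$-valued and $0\le R\le\delta\one$. Summing~\eqref{eq:shifted} over $j<N$ and adding $(1-z)^2R$ gives
\[
(1-z)H\pgeq(1-z)^2X,\qquad H=(1-z^N)W^\star+(1-z)R .
\]
Since $H\le2\delta\one$, Time Value gives $2\delta\pgeq(1-z)H$. As $\delta$ was arbitrary, $0\pgeq(1-z)^2X$.

Adding a multiple of $\one$ to $X$ changes $(1-z)^2X$ by a real multiple of $1-z$, which is indifferent to $0$. So $0\pgeq(1-z)^2X$ for every $X\in\U$. Applying this to $X$ and $-X$ proves Free Delay.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:questions}}\label{apx:questions}

\begin{proof}
\textbf{1.} For $k\ge1$, let $n_k=2^{k^2}$ and $x_k=1-1/(kn_k)$. Consider the additive preference defined by
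\[
K=\{y:\liminf_ky(x_k)\ge0\}.
\]
It satisfies A1, A2 and A4 because $x_k\uparrow1$. It satisfies A3 because a stream with eventually positive partial sums has $\liminf_{x\uparrow1}y(x)\ge0$.

Take the MDP with states $0$ and $1$ in which the agent chooses the next state and receives $s_t-s_{t+1}$. A policy yields the stream $s_0-(1-z)H$, where $H_t=\Pr(s_{t+1}=1)$. Let $\pi^\star$ choose state $1$ exactly at the times $t\in\bigcup_k[n_k,2n_k)$, and let $H^\star$ be the indicator of this set. Then
\[
(1-x_k)H^\star(x_k)\le\frac2k+x_k^{\,n_{k+1}}\longrightarrow0 .
\]
Hence $(1-z)(H-H^\star)\in K$ for every stream $H\ge0$, so $\pi^\star$ is optimal from both states.

Now compare $\pi^\star$ with the policy that always chooses state $0$. The difference of their streams has partial sums $-H^\star$. Its Ces\`aro means over the first $2n_k$ periods are at most $-1/2$. So $\pi^\star$ is not average overtaking optimal.

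\textbf{2.} Let $K$ consist of the polynomials $f$ with $f(1)\ge0$, together with the eventually nonnegative streams that have infinitely many positive entries. This set is closed under addition, and its preference satisfies A1, A2, A4 and A5.

Offer a single choice between the stationary streams $0$ and $y=(-2,\frac12,\frac14,\dots)$. Since $y\in K$, choosing $y$ is optimal among stationary policies. The entries of $y$ sum to $-1$, so this choice is not average overtaking optimal.
\end{proof}

\end{document}
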